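# Approximate Markov Equilibria Exist in Discrete-Time Major-Minor Mean Field Games with Analytic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Major-minor mean field games (M3FGs) describe a large population together with one influential player. Since the mean field is random, learning methods search among policies that depend on its current value. Whether this class contains an equilibrium was left open. We answer the question in discrete time, for finite state and action spaces. Suppose that the minor transition kernel is real-analytic in the mean field and that the other data are continuous. Then, on every finite horizon and for every $\varepsilon>0$, a single Borel Markov policy pair is an $\varepsilon$-equilibrium from every time, state and mean field. No monotonicity, uniqueness or public randomization is needed. For a fixed initial distribution, $\varepsilon$-equilibria can be chosen smooth or tabular, and stationary ones exist in discounted games. For Lipschitz data, polynomial minor kernels of degree $m$ and horizon $T\ge2$, the best table on a $\delta$-partition of the simplex has exploitability $\mathcal O(\delta^{1/K})$, where $K=(m+1)^{T-2}$. This exponent is optimal among games with terminal rewards. Finally, examples show that exact equilibria need not exist, that smoothness cannot replace analyticity, and that the first result fails on an infinite horizon.

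## 1 Introduction

Mean field games (MFGs; Lasry and Lions 2007; Huang, Malhamé, and Caines 2006) replace a large population by its state distribution, the mean field (MF). A major player (Huang 2010) makes the MF random, so a policy can no longer be tailored to one known population trajectory. Cui et al. (2024) introduced a discrete-time framework in which players react to the current major state and MF, and proposed to learn such Markov policies as tables on a partition of the simplex. They showed that Lipschitz equilibria are approximately Nash in the finite game against equi-Lipschitz deviations. They left open whether equilibria exist, and whether tables admit a similar guarantee.

The difficulty is that two histories can lead to the same MF while requiring different continuations. With aggregate shocks, equilibria exist if policies may depend on the whole history (Bergin and Bernhardt 1992), and Markov descriptions are available after enlarging the state (Duffie et al. 1994; Miao 2006). On the original state space, recursive equilibria of economies can fail to exist (Kubler and Schmedders 2002). The MFG literature mostly avoids this problem through uniqueness. Perrin et al. (2022) obtain *master policies*, which are equilibria from every initial distribution, when the equilibrium flow is unique. Höfer, Soner, and Yılmaz (2025) relate Markov perfect equilibria to the discrete master equation. With a major player in continuous time, the master equations have been solved on short horizons (Cardaliaguet, Cirant, and Porretta 2023; Mou, Zhang, and Zhou 2026), under monotonicity with strong noise (Delarue and Mou 2025), and under a coupled monotonicity condition (Meynard 2026).

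In this work, we replace such conditions by analyticity of the minor kernel in the MF. This holds for constant and polynomial kernels, and hence for all three benchmarks of Cui et al. Rewards and the major kernel need only be continuous. Our main result is that approximate master policies then exist on every finite horizon. To our knowledge, this is new even without a major player. For a fixed initial distribution we obtain smooth and tabular approximate equilibria, also under discounting. For Lipschitz data and finite horizons, we transfer them to the finite game against arbitrary deviations, and for polynomial kernels we find the worst-case rate of discretization.

The idea of letting an endogenous variable reveal the past is not ours. It underlies approximate and generic existence results for overlapping-generations economies (Kubler and Polemarchakis 2004; Citanna and Siconolfi 2010), and the coding of histories into actions by Barlo, Carmona, and Sabourian (2009). In an M3FG, however, the players may have little or no control over the MF, and some histories can never be told apart. We merge exactly those histories, and use analyticity to separate all the others.

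## 2 Major-Minor Mean Field Games

We first recall the model of Cui et al. (2024).

*Notation: $\mathcal P(\cdot)$ denotes probability vectors with the $L_1$ norm, and $\mathbf 1_x$ is the point mass at $x$. Products carry the maximum norm.*

### 2.1 Finite Player Game

There are $N$ minor players with finite state and action spaces $\mathcal X,\mathcal U$, and a major player with finite spaces $\mathcal X^0,\mathcal U^0$. Write $\Delta=\mathcal P(\mathcal X)$. Initial states are independent, with laws $\mu_0$ and $\mu^0_0$. Let $\mu^N_t\in\Delta$ be the empirical distribution of the minor states.

In each period the players act simultaneously and independently. With $\mu=\mu^N_t$, they receive rewards $r(x,u,x^0,u^0,\mu)$ and $r^0(x^0,u^0,\mu)$. They then move independently according to $P(\cdot\mid x,u,x^0,u^0,\mu)$ and $P^0(\cdot\mid x^0,u^0,\mu)$. We consider two objectives.

- **(F) Finite horizon.** Actions are taken at $t=0,\dots,T-1$, and terminal rewards $g(x,x^0,\mu)$, $g^0(x^0,\mu)$ are paid at time $T$. The data may depend on $t$, and we set $\gamma=1$.
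- **(D) Discounted.** The horizon is infinite, the data are independent of time, and the discount factor is $\gamma\in(0,1)$.

Cui et al. use time-independent data and $g=g^0=0$. Setting (F) reduces to theirs by adding one period and putting a clock in the major state.

**Definition 1.** A profile is an *$\varepsilon$-Nash equilibrium* if no player gains more than $\varepsilon$ in expectation by a unilateral deviation. Deviations may depend on the full history of all states and actions.

### 2.2 Mean Field Game

A *public state* is $s=(c,\mu)$. Its *context* is $c=(t,x^0)$ in (F) and $c=x^0$ in (D). A *rule* is a pair
$$a=(\alpha,\beta)\in A:=\mathcal P(\mathcal U)^{\mathcal X}\times\mathcal P(\mathcal U^0).$$
A *Markov policy* $\pi$ assigns a rule to each nonterminal public state. It thus comprises both the minor and the major policy, and it is stationary in (D).

An *event* $e=(u^0,y^0)$ consists of a major action and a next major state. It leads to the public state $\Phi_e(s,\alpha)$, with major state $y^0$ and MF
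$$\mu'=\sum_{x,u}\mu(x)\,\alpha(u\mid x)\,P(\cdot\mid x,u,x^0,u^0,\mu).$$

Given continuation values $W=(W_e,W^0_e)_e$, with $W_e\in\mathbb R^{\mathcal X}$ and $W^0_e\in\mathbb R$, the action values are
$$
\begin{aligned}
Q(x,u)&=\sum_{u^0}\beta(u^0)\Big[r+\gamma\sum_{y^0,y}P^0(y^0\mid x^0,u^0,\mu)\,P(y\mid x,u,x^0,u^0,\mu)\,W_{(u^0,y^0)}(y)\Big],\\
Q^0(u^0)&=r^0+\gamma\sum_{y^0}P^0(y^0\mid x^0,u^0,\mu)\,W^0_{(u^0,y^0)}.
\end{aligned}
$$
Let $B(s,a,W)\in\mathbb R^{\mathcal X}\times\mathbb R$ be their averages under $\alpha$ and $\beta$, and let $\bar B(s,a,W)$ be their maxima over actions. The *regret* is $R=\|\bar B-B\|_\infty$.

With $\pi(s)=(\alpha,\beta)$, the values and best-response values of $\pi$ are the unique bounded solutions of
$$
V^\pi(s)=B\big(s,\pi(s),(V^\pi(\Phi_e(s,\alpha)))_e\big),\qquad
\bar V^\pi(s)=\bar B\big(s,\pi(s),(\bar V^\pi(\Phi_e(s,\alpha)))_e\big).\tag{1}
$$
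In (F), both equal $(g,g^0)$ at time $T$. Only countably many states are reachable from any given one. By dynamic programming (Puterman 1994), $\bar V^\pi$ is therefore the optimal value over all Markov deviations, and also over all history-dependent ones.

**Mean field equilibrium.** The minor and major exploitabilities are the corresponding components of $\bar V^\pi-V^\pi$ at the initial MF $\mu_0$, averaged over $x\sim\mu_0$ and $x^0\sim\mu^0_0$. We denote their sum by $\mathcal E_{\rm tot}(\pi;\mu_0)$, or $\mathcal E_{\rm tot}(\pi)$.

**Definition 2.** A Markov policy $\pi$ is an *$\varepsilon$-M3FNE* (major-minor mean field Nash equilibrium) if $\mathcal E_{\rm tot}(\pi)\le\varepsilon$. It is *$\varepsilon$-perfect* if $\|\bar V^\pi(s)-V^\pi(s)\|_\infty\le\varepsilon$ at every public state $s$.

An $\varepsilon$-perfect policy is an approximate master policy. In particular, it is a $2\varepsilon$-M3FNE for all initial distributions at once.

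A *$\delta$-partition* is a finite partition of $\Delta$ in which any two points of one cell are at distance less than $\delta$. A policy is *tabular* on it if, in each context, it is constant on each cell.

## 3 Theoretical Analysis

We now state the existence results. The proofs use the construction of Section 4 and are given in the appendix.

**Regularity assumptions.** All assumptions concern the dependence on $\mu$.

**Assumption 1.** The data $P^0,r,r^0,g,g^0$ are continuous.

**Assumption 2.** Each entry of $P$ extends to a real-analytic function on a neighborhood of $\Delta$.

**Assumption 3.** The data $P^0,r,r^0,g,g^0$ are Lipschitz.

Assumption 3 is used only for quantitative statements. Transitions may be deterministic or uncontrolled.

**Master policies.** Our main result is proved in Appendix B.

**Theorem 1.** *Consider (F) under Assumptions 1 and 2. For every horizon $T$ and every $\varepsilon>0$, there is a Borel Markov policy that is $\varepsilon$-perfect.*

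Taking $|\mathcal U^0|=1$ gives the result for MFGs with finite Markov common noise. Taking also $|\mathcal X^0|=1$ gives it for standard MFGs.

The policy cannot always be continuous, as Theorem 4 shows. Continuity is recovered when exploitability is averaged over initial distributions, which is the criterion used by Perrin et al. (2022).

**Corollary 1.** *In the setting of Theorem 1, fix $\mu^0_0$, a Borel probability measure $\rho$ on $\Delta$, and $\varepsilon>0$. There is a continuous Markov policy $\pi$ with*
$$\int\mathcal E_{\rm tot}(\pi;\mu_0)\,\rho(\mathrm d\mu_0)<\varepsilon.$$
*The same bound holds for all Borel policies sufficiently close to $\pi$ in the uniform norm.*

Thus any class of Borel policies that uniformly approximates continuous ones contains policies of arbitrarily small average exploitability.

**Fixed initial distribution.** For one initial distribution we can also treat discounted games; see Appendix A.

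**Theorem 2.** *Consider (F) or (D) under Assumptions 1 and 2, and fix $\mu_0,\mu^0_0$ and $\varepsilon>0$. There is an $\varepsilon$-M3FNE of class $C^\infty$ in $\mu$. There is also $\delta_0>0$ such that every $\delta$-partition with $\delta\le\delta_0$ admits a tabular $\varepsilon$-M3FNE. In (D), these policies are stationary.*

**Approximate Nash equilibrium.** The tables that we construct are constant near every MF that the major player can bring about. This gives a guarantee in the finite game, proved in Appendix C.

**Corollary 2.** *Consider (F) under Assumptions 2 and 3. Each smooth or tabular policy constructed in Theorem 2 is an $(\varepsilon+C/\sqrt N)$-Nash equilibrium of the finite game. The constant $C$ depends on the game and the policy, but not on $N$.*

## 4 The Graph Game

A fixed point argument works on the tree of major histories, but its solution need not be Markov. We instead use a quotient of this tree, on which Markov policies are dense.

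### 4.1 Merging Histories

Fix finitely many distinct public states, called *roots*. We construct nodes $v=1,2,\dots$, attaching an undetermined rule $a_v=(\alpha_v,\beta_v)$ to each nonterminal node. Each node is a *function*
$$a\longmapsto s_v(a)=(c_v,\mu_v(a))$$
of the sequence $a=(a_1,a_2,\dots)$, with constant context $c_v$.

The first nodes are the roots, viewed as constant functions. We process the nonterminal nodes in order. For each such node $v$ and each event $e$, form the function $a\mapsto\Phi_e(s_v(a),\alpha_v)$.

- If it is *identically* equal to an existing node, call that node $ve$.
- Otherwise, append it as a new node $ve$, with *parent* $(v,e)$.

The resulting graph is finite in (F) and countable in (D), where it may have cycles. The function $s_v$ depends only on $\alpha_1,\dots,\alpha_{v-1}$, and every edge satisfies
$$s_{ve}(a)=\Phi_e(s_v(a),\alpha_v)\qquad\text{for all }a.\tag{2}$$

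A *graph policy* is an assignment of rules to the nonterminal nodes. These form a convex set $\mathcal A$, which is compact in the product topology. Define
$$V_v(a)=B\big(s_v(a),a_v,(V_{ve}(a))_e\big),\qquad R_v(a)=R\big(s_v(a),a_v,(V_{ve}(a))_e\big),$$
with the terminal rewards as values at terminal nodes. Define $\bar V_v(a)$ likewise using $\bar B$. When the roots are the initial public states, this also defines $\mathcal E_{\rm tot}(a)$.

Call $a$ *separating* if the states $s_v(a)$ are pairwise distinct.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

1. *Every Markov policy $\pi$ induces a unique $a\in\mathcal A$ with $a_v=\pi(s_v(a))$. It satisfies $V_v(a)=V^\pi(s_v(a))$ and $\bar V_v(a)=\bar V^\pi(s_v(a))$.*
2. *Separating policies are dense in $\mathcal A$, and each is induced by a Markov policy.*

The graph policies induced by Markov policies therefore have a convex closure, on which we can find a fixed point. For Theorem 1, we also allow a set $D$ of nodes at which $V_v$ is a prescribed constant.

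**Lemma 2.** *Let Assumptions 1 and 2 hold, and prescribe bounded values on $D$. Then all $V_v$ and $R_v$ are continuous on $\mathcal A$, and some $a^*\in\mathcal A$ has $R_v(a^*)=0$ at every nonterminal $v\notin D$. If $D=\emptyset$ and the roots are the initial public states, then $\mathcal E_{\rm tot}$ is continuous and $\mathcal E_{\rm tot}(a^*)=0$.*

**Remark 1.** The two lemmas identify all limits of approximate equilibria. A graph policy $a$ is a limit of graph policies induced by $\varepsilon_k$-M3FNE, with $\varepsilon_k\to0$, if and only if $\mathcal E_{\rm tot}(a)=0$.

Theorem 1 requires more, since the graphs of uncountably many roots must fit into one Borel policy. Each node with a nonconstant MF has a last ancestor whose rule affects it. We let that ancestor write an instruction into the digits of the node's MF, telling the players how to continue. Nodes with a constant MF cannot receive instructions, so their values are taken as given through $D$.

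### 4.2 Partitioned Mean Field

Cui et al. showed that a $\delta$-partition *evaluates* equi-Lipschitz policies with error $\mathcal O(\delta)$. The next result determines how well it can *represent* an equilibrium.

**Theorem 3.** *Consider (F) with $T\ge2$. Let $m\ge0$ be an integer and put $K=(m+1)^{T-2}$.*

1. *Suppose that Assumption 3 holds and that $P$ is polynomial in $\mu$ of degree at most $m$. There is $C$, depending on the game and its initial distributions, such that every $\delta$-partition admits a tabular policy with $\mathcal E_{\rm tot}\le C\delta^{1/K}$. For every $L\ge1$, some policy that is $L$-Lipschitz in $\mu$ has $\mathcal E_{\rm tot}\le CL^{-1/K}$.*
2. *There are such a game, with three minor states, and $\kappa>0$ with the following properties. Every policy that is tabular on the nearest-point partition of the grid $\Delta\cap(\mathbb Z/M)^{\mathcal X}$ has $\mathcal E_{\rm tot}\ge\kappa M^{-1/K}$. Every $L$-Lipschitz policy, $L\ge1$, has $\mathcal E_{\rm tot}\ge\kappa L^{-1/K}$.*

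The grid partition has $\delta$ of order $1/M$, so the exponents agree. The rate is $\mathcal O(\delta)$ for kernels independent of the MF, as in the Buffet and Advertisement problems of Cui et al. For affine kernels, the worst-case exponent halves with each additional period. The two parts are proved in Appendices D and E.

## 5 Examples

Two games give the lower bound in Theorem 3 and explain the restrictions in Theorems 1 and 2.

### 5.1 Problems

**Alarm game.** Fix $T\ge2$ and a continuous nondecreasing $\varphi:[0,1]\to[0,1]$ with $\varphi(1)=1$. Let
$$\mathcal X=\{-1,0,1\},\quad \mathcal U=\{-1,1\},\quad \mathcal X^0=\{-1,1,\mathrm{on},\mathrm{off}\},\quad\mathcal U^0=\{0,1\}.$$
Write $z(\mu)=\sum_x x\mu(x)$. Initially $\mu_0=\mathbf 1_0$, and the major state is a uniform sign $\sigma$.

- At $t=0$, a minor player choosing $u=1$ raises an alarm: she moves to $\sigma$ and receives $2u^0-1$. Otherwise she moves to $0$. The major player receives $u^0/8$ and moves to "on" with probability $\frac12-\frac{\sigma u^0}4$, and to "off" otherwise. Both states are absorbing.
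- At $t=1,\dots,T-2$, a minor player keeps her state with probability $\varphi(1-\mu(0))$ and otherwise moves to $0$.
- At $t=T-1$, a minor player moves to her action $u$ and receives $2u\,z(\mu)$.

The terminal rewards are $g=x\,z(\mu)$, and $g^0=z(\mu)$ in state "on". All other rewards are zero. Transitions in contexts that cannot occur are arbitrary constants.

**Opinion game.** This game is discounted, with $\gamma=\frac12$. The major player has one action. Her state runs deterministically through $\sigma\to\mathrm I\to\mathrm{II}\to\mathrm{III}$, where $\sigma\in\{-1,1\}$ and III is absorbing.

Minor actions are signs. A minor state $(\xi,v,w)\in\{-1,1\}^3$ records an opinion and the last two actions. Let $z$ and $\bar v$ be the population means of $\xi$ and $v$.

- In major state $\sigma$, action $u$ earns $\sigma u/2$ and leads to $(u,1,1)$.
- In the other major states, it earns $2uz+4w\bar v$, with an additional $-8\xi\bar v$ in state II. The pair $(v,w)$ becomes $(u,v)$. The opinion is kept with probability $\frac12$, and is otherwise redrawn with mean $(3z-z^3)/2$.

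### 5.2 Results

**Theorem 4.**

1. *The alarm game with $T=2$ has MF-independent kernels and affine rewards. It has no exact M3FNE and no continuous $\frac1{16}$-perfect policy.*
2. *Let $T=3$, and let $\varphi$ be $C^\infty$ and zero on $[0,\frac12]$. For some $\varepsilon_0>0$, the alarm game has no $\varepsilon_0$-M3FNE.*
3. *The opinion game has polynomial data, but no $\frac18$-perfect Markov policy, measurable or not.*

In the second example, the dynamics erase small changes in the MF. In the third, they amplify every change until it destroys the equilibrium. The proofs are in Appendix E.

## 6 Conclusion and Discussion

For analytic minor kernels and continuous data, the policy class of Cui et al. contains arbitrarily accurate equilibria, and on finite horizons it contains arbitrarily accurate master policies. These results concern existence and representation. We do not prove that fictitious play finds these policies, and the graph game can be exponentially large in $T$. The policy of Theorem 1 also reads the MF with unlimited precision, so it does not come with a finite-player guarantee. It remains open whether discounted games with MF-independent kernels always have Borel stationary $\varepsilon$-perfect policies.

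## Appendix A: Equilibria of the Graph Game

We use the identity theorem in the following form. *If a function is analytic near a convex subset of a Euclidean space and is not identically zero on that subset, then its zero set there is closed and has empty relative interior.* This follows by restricting the function to line segments.

**Proof of Lemma 1.** Since $s_v$ depends only on rules with smaller indices, the equations $a_v=\pi(s_v(a))$ determine $a$ recursively. By (1) and (2), the families $V^\pi(s_v(a))$ and $\bar V^\pi(s_v(a))$ solve the graph recursions. These have unique bounded solutions, which proves part 1.

By Assumption 2, each $\mu_v$ is analytic in finitely many rules. Let $v\ne w$ have the same context. Then $\mu_v-\mu_w$ is not identically zero, by construction. Hence $\{\mu_v=\mu_w\}$ is closed and nowhere dense in $\mathcal A$. There are countably many such pairs, so separating policies are dense by Baire's theorem. If $a$ is separating, the prescriptions $\pi(s_v(a))=a_v$ are consistent, and any extension of them induces $a$. ∎

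**Proof of Lemma 2.** Values truncated at a finite depth are continuous functions of finitely many rules. In (D), the truncations converge uniformly. Thus the values, action values and regrets are continuous on $\mathcal A$, and so are the best-response values.

Associate with $a$ the set of $a'$ such that, at each nonterminal $v\notin D$, the laws $\alpha'_v(\cdot\mid x)$ and $\beta'_v$ are supported on maximizers of the action values computed at $a$. This correspondence has nonempty convex values and a closed graph. Every such correspondence on a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point (Glicksberg 1952).

A fixed point $a^*$ has zero regret outside $D$. If $D=\emptyset$, then $V(a^*)$ solves the recursion for $\bar V(a^*)$, so the two coincide. ∎

**Lemma 3.** *Consider finitely many public states $(c_v,\mu_v)$ and rules $a_v$. Suppose that $\|\mu_v-\mu_w\|\ge d>0$ whenever $v\ne w$ and $c_v=c_w$. A Markov policy with $\pi(c_v,\mu_v)=a_v$ can be chosen with any one of these properties:*

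1. *it is $C^\infty$;*
2. *it is $(4/d)$-Lipschitz;*
3. *it is tabular on a given $\delta$-partition with $3\delta\le d$, and $\pi(c_v,\mu)=a_v$ whenever $\|\mu-\mu_v\|\le\delta$.*

*Proof.* Fix a rule $\bar a$ and set
$$\pi(c,\mu)=\bar a+\sum_{v:\,c_v=c}\chi_v(\mu)(a_v-\bar a).$$
For property 1, take smooth $\chi_v$ with values in $[0,1]$, with $\chi_v(\mu_v)=1$ and disjoint supports within each context. For property 2, take $\chi_v=(1-2\|\mu-\mu_v\|/d)^+$.

For property 3, in context $c_v$ assign $a_v$ to each cell meeting the $\delta$-ball around $\mu_v$. No cell meets two such balls in one context. Use $\bar a$ elsewhere. ∎

**Proof of Theorem 2.** By Lemmas 1 and 2, some separating $a$ has $\mathcal E_{\rm tot}(a)<\varepsilon/2$. In (F), apply Lemma 3 to the states $s_v(a)$ of all nonterminal nodes. The resulting policies induce $a$.

In (D), apply it to the finitely many nodes reachable from a root in fewer than $H$ steps. By (2), the resulting policy agrees with $a$ for $H$ steps along every sequence of events. At the roots, the values and best-response values of the two therefore differ by $\mathcal O(\gamma^H)$, with a constant depending only on the game. Take $H$ large. ∎

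## Appendix B: Existence of Master Policies

Identify $\mathcal X$ with $\{1,\dots,n\}$. For $j\ge1$ and $b\in\{0,1\}$, put
$$\ell_j(\mu)=2^{j^2}\sum_{x=1}^n j^x\mu(x),\qquad I_b=b+[\tfrac14,\tfrac34]+2\mathbb Z.$$
The sets $I_0,I_1$ are closed and disjoint. We think of $\ell_j(\mu)\in I_b$ as saying that the $j$-th digit of $\mu$ is $b$.

**Lemma 4.** *Given $\kappa,C>0$, there is $j_0$ with the following property. Let $\nu_1,\dots,\nu_k:[0,1]\to\Delta$ be $C^1$ curves whose coordinates have derivatives bounded by $C$. Suppose that, for each curve, the last nonconstant coordinate exists and has derivative of absolute value at least $\kappa$ throughout. For each $j\ge j_0$, impose at most one condition of the form $\ell_j(\nu_i(\tau))\in I_b$. Then some $\tau\in[0,1]$ satisfies all the conditions.*

*Proof.* For $j\ge1+nC/\kappa$, the last nonconstant coordinate dominates the others, so
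$$\kappa\,2^{j^2}\le|(\ell_j\circ\nu_i)'|\le nCj^n\,2^{j^2}.$$
Let $d_j=3/(\kappa2^{j^2})$. On any interval of length $d_j$, the function $\ell_j\circ\nu_i$ is monotone with range of length at least $3$. This range contains a component of $I_b$. Its preimage is a closed interval of length at least $(2nCj^n2^{j^2})^{-1}$, which exceeds $d_{j+1}$ for large $j$.

Choose $j_0$ so that these estimates hold for $j\ge j_0$ and $d_{j_0}\le1$. Imposing the conditions successively gives nested closed intervals. Take $\tau$ in their intersection. ∎

**Proof of Theorem 1.** We construct a Borel policy whose regret, computed with its own continuation values, is at most $\varepsilon$ everywhere. Since $\bar B$ is $1$-Lipschitz in $W$, backward induction shows that this policy is $T\varepsilon$-perfect. As $\varepsilon$ is arbitrary, this suffices.

**Step 1: Programs and labels.** We define two kinds of finite objects, backward in time.

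A *label* at time $t<T$ is a triple $\lambda=(c,O,q)$, where $c$ is a context at time $t$, $O\subset\mathbb R^n$ is a rational open ball, and $q$ is a program at time $t$.

A *program* at time $t<T$ consists of:

- rational minor rules $\alpha',\alpha''$, a rational major rule $\beta$, and an integer $j_0$;
- a possibly empty list of *targets* $(h_i,\lambda_i)$, $1\le i\le k$. Each $h_i$ is a nonempty word of events with $t+|h_i|<T$. The $\lambda_i$ are distinct labels, at times $t+|h_i|$.

At time $T-1$ the list is empty. By backward induction, there are countably many programs and labels.

Partition the positive integers into infinite sets $J(\lambda,i)$, indexed by labels $\lambda$ and integers $i\ge1$. A public state $(c,\mu)$ *carries* a label $\lambda=(c,O,q)$ with the same context if $\mu\in O$ and
$$\ell_j(\mu)\in I_1\quad\text{for all but finitely many }j\in\textstyle\bigcup_iJ(\lambda,i).$$
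This is a Borel condition.

To *run* a program $q$ at a state $s$, put $\alpha^\tau=(1-\tau)\alpha'+\tau\alpha''$. Let $\nu_i(\tau)$ be the MF reached from $s$ along $h_i$, using $\alpha^\tau$ at the first step and the uniform minor rule afterwards. For each $j\ge j_0$, say $j\in J(\lambda,i)$, impose
$$
\begin{cases}
\ell_j(\nu_l(\tau))\in I_1&\text{if }\lambda=\lambda_l\text{ for some }l\le k,\\
\ell_j(\nu_i(\tau))\in I_0&\text{if }\lambda\notin\{\lambda_1,\dots,\lambda_k\}\text{ and }i\le k.
\end{cases}\tag{3}
$$
There is at most one condition for each $j$. Let $\tau_q(s)$ be the least solution in $[0,1]$, or $1$ if there is none. The output of the program is the rule $q(s)=(\alpha^{\tau_q(s)},\beta)$.

The pairs $(s,\tau)$ satisfying (3) form a compact set. Hence $\tau_q$ is lower semicontinuous, and $s\mapsto q(s)$ is Borel.

**Step 2: The policy.** Suppose that $\pi$ and $V^\pi$ are defined and Borel after time $t$. Call a time-$t$ program $q$ *acceptable* at a time-$t$ state $s$ if $q(s)$ has regret at most $\varepsilon$, with continuation values $V^\pi$ at the successors that $q(s)$ produces. This is a Borel condition on $s$.

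If $s$ carries exactly one label and the program $q$ of that label is acceptable, set $\pi(s)=q(s)$. Otherwise, use the first acceptable program in a fixed enumeration. This defines $\pi$ and $V^\pi$ as Borel maps at time $t$, provided that every $s$ has an acceptable program. We prove this in the remaining steps.

**Step 3: The last influential ancestor.** Build the graph with the single root $s$. Call a node other than the root *frozen* if its MF is constant. Let $D$ be the set of frozen nodes, and prescribe there the already defined values $V^\pi(s_v)$.

Call a nonterminal node *active* if some path from the root to it contains no frozen node. The root is active, and each successor of an active node is active, frozen or terminal. By Lemma 2, there is a nonempty relatively open set $\Omega\subset\mathcal A$ on which $R_v<\varepsilon$ at every active node.

Let $w$ be an active node other than the root. Then $\mu_w$ depends on some $\alpha_v$, meaning that changing this rule alone can change $\mu_w$. By (2), every path from the root to $w$ expresses $\mu_w$ in terms of the rules on that path. So each node on which $\mu_w$ depends lies on *every* such path. These nodes therefore have distinct times and are active. Let $\omega(w)$ be the latest one, and fix a word $h_w$ leading from $\omega(w)$ to $w$.

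Replacing all minor rules after the time of $\omega(w)$ by the uniform rule changes neither $\mu_w$ nor $s_{\omega(w)}$. Consequently:

(∗) For every $a$, the MF $\mu_w(a)$ is reached from $s_{\omega(w)}(a)$ along $h_w$ by using $\alpha_{\omega(w)}$ first and the uniform rule afterwards.

**Step 4: Choosing the programs.** For each such $w$, let $x_w$ be the last coordinate of $\mu_w$ that depends on $\alpha_{\omega(w)}$. For $a,\tilde a\in\mathcal A$, let $\partial_w(a,\tilde a)$ be the derivative of this coordinate at $a$ with respect to $\alpha_{\omega(w)}$, in the direction $\tilde\alpha_{\omega(w)}-\alpha_{\omega(w)}$. This function is analytic and not identically zero.

The graph is finite. By the identity theorem, we can therefore choose rational $a^\circ,\tilde a$ such that $a^\circ\in\Omega$ is separating and every $\partial_w(a^\circ,\tilde a)$ is nonzero. Choose rational open balls $O_w\ni\mu_w(a^\circ)$ that are disjoint for distinct nodes with the same context.

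For rational $\theta\in(0,1)$ and a vector $\boldsymbol\tau=(\tau_v)$ with entries in $[0,1]$, define $a(\boldsymbol\tau)$ by
$$\alpha_v=\alpha^\circ_v+\theta\tau_v(\tilde\alpha_v-\alpha^\circ_v),\qquad\beta_v=\beta^\circ_v.$$
Fix $\theta$ so small that, for some $\kappa>0$ and all $\boldsymbol\tau$ and $w$,
$$a(\boldsymbol\tau)\in\Omega,\qquad\mu_w(a(\boldsymbol\tau))\in O_w,\qquad\Big|\frac{\partial\,\mu_w(a(\boldsymbol\tau))(x_w)}{\partial\tau_{\omega(w)}}\Big|\ge\kappa.$$
All first derivatives are bounded by compactness. Thus Lemma 4 applies to the curves $\tau_{\omega(w)}\mapsto\mu_w(a(\boldsymbol\tau))$, with one $j_0$ for all values of the other entries.

Now define a program $q_v$ for each active node, backward in time. It uses this $j_0$, the major rule $\beta^\circ_v$, and the minor rules $\alpha^\circ_v$ and $\alpha^\circ_v+\theta(\tilde\alpha_v-\alpha^\circ_v)$. Its targets are the pairs $(h_w,\lambda_w)$ with $\omega(w)=v$, where $\lambda_w=(c_w,O_w,q_w)$. These labels are distinct by the choice of the balls.

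**Step 5: Running the programs.** Going forward in time, set $\tau_v=\tau_{q_v}(s_v(a(\boldsymbol\tau)))$ at active nodes and $\tau_v=0$ elsewhere. This is well defined, because $s_v$ depends only on rules at earlier times. Write $\hat a=a(\boldsymbol\tau)$. Then $q_v(s_v(\hat a))=\hat a_v$ at every active node.

By (∗), the curves used when running $q_v$ at $s_v(\hat a)$ are those of Step 4. Lemma 4 shows that (3) has a solution, so $\tau_v$ satisfies (3).

It follows that, for every active $w$ other than the root, $s_w(\hat a)$ carries exactly the label $\lambda_w$. It carries $\lambda_w$ by the first line of (3). It carries no other target label of $q_{\omega(w)}$, because the context or the ball is wrong. It carries none of the remaining labels, because the second line of (3) gives infinitely many zero digits for each.

We claim that $V^\pi(s_w(\hat a))=V_w(\hat a)$ at all these nodes. Equality holds at frozen and terminal nodes by definition. Suppose it holds at the successors of $w$. Then the regret of $q_w$ at $s_w(\hat a)$ is $R_w(\hat a)<\varepsilon$. So $q_w$ is acceptable, Step 2 selects it, and equality holds at $w$. The claim follows by backward induction.

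The same computation at the root shows that its program is acceptable at $s$, as required in Step 2. ∎

**Proof of Corollary 1.** Let $\pi'$ be Borel and $\varepsilon/4$-perfect. For each initial major state and each word of fewer than $T$ events, the public state reached under $\pi'$ is a Borel function of $\mu_0$. Let $\bar\rho$ be the sum of the images of $\rho$ under these finitely many functions.

Fix $\eta>0$. By Lusin's theorem, $\pi'$ is continuous on a compact set whose complement has $\bar\rho$-measure less than $\eta$. Extend this restriction by Tietze's theorem, and project onto the convex set $A$, to obtain a continuous policy $\pi$.

For $\mu_0$ outside a set of $\rho$-measure less than $\eta$, the two policies agree along every word of events. For these $\mu_0$ we have $\mathcal E_{\rm tot}(\pi;\mu_0)\le\varepsilon/2$. Exploitability is bounded, so the first claim follows for small $\eta$.

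If Borel policies $\pi_k$ converge uniformly to $\pi$, the states and rules along each word converge, by induction and continuity of $\pi$. Hence $\mathcal E_{\rm tot}(\pi_k;\mu_0)\to\mathcal E_{\rm tot}(\pi;\mu_0)$ for every $\mu_0$. Dominated convergence gives the second claim. ∎

## Appendix C: Approximate Nash Property

**Proof of Corollary 2.** Let $a$ be the graph policy induced by $\pi$, and omit it from the notation. There is $L$ such that
$$\|\pi(c_v,\mu)-a_v\|\le L\|\mu-\mu_v\|\quad\text{for all nonterminal }v\text{ and all }\mu.\tag{4}$$
This is clear for smooth policies. For the tables of Lemma 3, take $L=2/\delta$.

In the finite game, let at most one player deviate arbitrarily. Let $v_t$ be the node reached along the realized events, and put $d_t=\|\mu^N_t-\mu_{v_t}\|$.

Condition on the history up to time $t$ and on the next event. The next minor states are then independent. So the expected distance of $\mu^N_{t+1}$ from its conditional mean is at most $\sqrt{|\mathcal X|/N}$. That mean is within $2/N$ of the MF update of $\mu^N_t$ under $\pi$. By (2), (4) and Lipschitz continuity of $P$, this update is within $Cd_t$ of $\mu_{v_{t+1}}$. Thus
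$$\mathbb E d_0\le\sqrt{|\mathcal X|/N},\qquad\mathbb Ed_{t+1}\le C\,\mathbb Ed_t+2/N+\sqrt{|\mathcal X|/N}.$$
Hence $\mathbb Ed_t=\mathcal O(N^{-1/2})$ for $t\le T$, uniformly over deviations.

Consider a deviating minor player, with states $x_t$ and rewards $r_t$. Assumptions 2 and 3, together with (4) and the recursion for $\bar V$, give
$$\mathbb E\big[r_t+\bar V_{v_{t+1}}(x_{t+1})\mid\text{history}\big]\le\bar V_{v_t}(x_t)+Cd_t.$$
When nobody deviates, we similarly have
$$\mathbb E\big[r_t+V_{v_{t+1}}(x_{t+1})\mid\text{history}\big]\ge V_{v_t}(x_t)-Cd_t.$$
The terminal reward differs from its graph value by at most $Cd_T$. Summing over $t$ bounds her gain by the minor exploitability plus $\mathcal O(N^{-1/2})$. The same two inequalities hold for the major player, using the major components of $\bar V$ and $V$. ∎

## Appendix D: Rate of Approximation

**Proof of Theorem 3, part 1.** Build the graph from the initial public states. Let $a^*$ have zero exploitability and let $\tilde a$ be separating. We let a fraction $\eta$ of the population follow $\tilde a$, using the averaging formula of fictitious play (Perrin et al. 2020).

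At each root, put $\zeta^*_v=(1-\eta)\mu_0$ and $\tilde\zeta_v=\eta\mu_0$. Write $\zeta_v=\zeta^*_v+\tilde\zeta_v$. If $w$ has parent $(v,(u^0,y^0))$ and $x^0$ is the major state at $v$, define
$$\zeta^*_w=\sum_{x,u}\zeta^*_v(x)\,\alpha^*_v(u\mid x)\,P(\cdot\mid x,u,x^0,u^0,\zeta_v).$$
Define $\tilde\zeta_w$ by the same formula, with $\tilde\zeta_v,\tilde\alpha_v$ in place of $\zeta^*_v,\alpha^*_v$. Let $a^\eta$ have major rules $\beta^*_v$ and minor rules satisfying
$$\zeta_v(x)\,\alpha^\eta_v(u\mid x)=\zeta^*_v(x)\,\alpha^*_v(u\mid x)+\tilde\zeta_v(x)\,\tilde\alpha_v(u\mid x),\tag{5}$$
chosen arbitrarily where $\zeta_v(x)=0$. Induction along parents gives
$$\mu_v(a^\eta)=\zeta_v(\eta),\qquad\zeta_v(0)=\mu_v(a^*),\qquad\zeta_v(1)=\mu_v(\tilde a).$$

*Separation.* At time $1$, the vectors $\zeta^*_v,\tilde\zeta_v$ are affine in $\eta$, because the MF at the roots is constant. Each further step multiplies the degree bound by at most $m+1$. So $\zeta_v$ has degree at most $K$ at every nonterminal node.

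For distinct nonterminal nodes with the same context, $\zeta_v-\zeta_w$ is nonzero at $\eta=1$. It therefore vanishes to order at most $K$ at $\eta=0$. As there are finitely many pairs, some $\kappa>0$ satisfies
$$\|\mu_v(a^\eta)-\mu_w(a^\eta)\|\ge\kappa\eta^K$$
for all these pairs and all small $\eta$.

*Exploitability.* The major rules are fixed. The best-response values and the major value are then Lipschitz functions of the finitely many MFs $\mu_v$.

By (2), a nondeviating minor player started from $\mu_0$ has conditional state law $\mu_v$, given any path of events leading to $v$. Her expected reward is thus a Lipschitz function of the MFs and the products $\mu_v(x)\alpha_v(u\mid x)$. By (5), all these quantities are polynomials in $\eta$, equal at $\eta=0$ to those of $a^*$. Hence $\mathcal E_{\rm tot}(a^\eta)=\mathcal O(\eta)$.

Apply Lemma 3 with $d=\kappa\eta^K$, choosing $\eta$ so that $d=3\delta$ or $d=4/L$. This proves the bounds for small $\delta$ and large $L$. The remaining cases follow by enlarging $C$, since exploitability is bounded. ∎

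## Appendix E: Analysis of the Examples

In the alarm game, let $f$ be the $(T-2)$-fold iterate of $p\mapsto p\varphi(p)$. It is continuous and nondecreasing, with $f(p)\le p$ and $f(1)=1$. Choose $\varepsilon_0\in(0,\frac1{128}]$ with $f(1-4\varepsilon_0)\ge\frac34$.

**Lemma 5.** *Let $\pi$ be an $\varepsilon$-M3FNE of the alarm game, with $0\le\varepsilon\le\varepsilon_0$. There are $\nu_+,\nu_-\in\Delta$ with*
$$\|\nu_\pm-\mathbf 1_0\|\le2f(4\varepsilon),\qquad\|\pi(T-1,\mathrm{on},\nu_+)-\pi(T-1,\mathrm{on},\nu_-)\|\ge1.$$

*Proof.* Fix $\sigma$. Let $p$ and $p^0$ be the probabilities of the minor and major action $1$ at time $0$. Whatever the major player does, the MF at time $T-1$ is
$$\nu_\sigma=(1-f(p))\mathbf 1_0+f(p)\mathbf 1_\sigma.$$
Let $y$ be the mean minor action at $(T-1,\mathrm{on},\nu_\sigma)$, and put $Y=\sigma y$.

At this state, action $u$ earns $\sigma u(Y+2f(p))$ including the terminal reward, regardless of the player's own state. The history $(\sigma,\mathrm{on})$ has probability at least $\frac18$. The deviation to $u=\sigma$ after this history therefore gives
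$$(1-Y)(Y+2f(p))\le8\varepsilon\le\tfrac1{16}.\tag{6}$$

At time $0$, the advantage of action $1$ is $2p^0-1$ for a minor player who acts optimally afterwards. For the major player it is $(1-2Y)/8$. Each sign has probability $\frac12$, so
$$(1-p)(2p^0-1)\le2\varepsilon,\qquad p(1-2p^0)\le2\varepsilon,\tag{7}$$
$$(1-p^0)(1-2Y)\le16\varepsilon,\qquad p^0(2Y-1)\le16\varepsilon.\tag{8}$$

If $Y\le\frac14$, then (8) gives $p^0\ge\frac34$, and (7) gives $p\ge1-4\varepsilon$. So $f(p)\ge\frac34$, and the left side of (6) is at least $\frac38$. If $\frac14\le Y\le\frac34$, it is at least $\frac3{16}$. Both cases contradict (6), so $Y>\frac34$.

Now (8) gives $p^0\le\frac14$, and (7) gives $p\le4\varepsilon$. This proves the first bound. Since $f(p)\le\frac1{32}$ and $Y>\frac34$, the mean action prescribed in minor state $0$, multiplied by $\sigma$, exceeds $\frac12$. For laws on $\{-1,1\}$, the $L_1$ distance is the absolute difference of the means. This proves the second bound. ∎

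**Proof of Theorem 3, part 2.** Take $\varphi(p)=p^m$, so that $f(p)=p^K$. Suppose that $\varepsilon=\mathcal E_{\rm tot}(\pi)\le\varepsilon_0$.

The grid cell of $\mathbf 1_0$ contains every MF at distance less than $1/M$ from it. If $\pi$ is tabular, Lemma 5 therefore forces $2(4\varepsilon)^K\ge1/M$. If $\pi$ is $L$-Lipschitz, it forces $4L(4\varepsilon)^K\ge1$. Both claims follow with $\kappa=\varepsilon_0$. ∎

**Proof of Theorem 4.** The two bounds of Lemma 5 are incompatible whenever $f(4\varepsilon)=0$. Taking $\varepsilon=0$ excludes exact equilibria in part 1. Taking $\varepsilon=\varepsilon_0$ proves part 2.

Next, suppose that $\pi$ is continuous and $\frac1{16}$-perfect. For $h\in[0,1]$, let $Y_\sigma(h)$ be $\sigma$ times the mean action at $(T-1,\mathrm{on},(1-h)\mathbf 1_0+h\mathbf 1_\sigma)$. As in (6),
$$(1-Y_\sigma(h))(Y_\sigma(h)+2h)\le\tfrac1{16}.$$
Thus $Y_\sigma(1)>\frac34$, and $Y_\sigma$ never enters $[\frac14,\frac34]$. By continuity, $Y_\sigma(0)>\frac34$ for both signs. This contradicts $Y_+(0)=-Y_-(0)$ and completes part 1.

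For part 3, suppose that $\pi$ is $\frac18$-perfect in the opinion game. Start from major state $\sigma$ and any MF. Let $y_t$ and $z_t$ be the mean action and mean opinion at time $t$. These are deterministic, with
$$z_1=y_0,\qquad z_{t+1}=z_t+\tfrac14z_t(1-z_t^2)\quad(t\ge1).$$

A player's action $u_t$, for $t\ge1$, enters her reward at times $t$ and $t+2$. Her expected opinion at time $2$ is $u_0/2$ plus a constant. Up to terms that she cannot affect, her objective is therefore $\sum_t\gamma^t\theta_t\,\mathbb Eu_t$, where
$$\theta_0=\sigma/2-y_1,\qquad\theta_t=2z_t+y_{t+1}\quad(t\ge1).$$
Perfection at time $t$, averaged over the population, gives
$$|\theta_t|-y_t\theta_t\le\tfrac18\qquad\text{for all }t.\tag{9}$$

Suppose that $y_0>0$. Then $z_t>0$ for $t\ge1$ and $z_t\to1$, so $\theta_t\ge\frac12$ for large $t$. Whenever $\theta_t\ge\frac12$, (9) gives $y_t\ge\frac34$, and hence $\theta_{t-1}\ge\frac12$ if $t\ge2$. Backward induction yields $y_1\ge\frac34$. Thus $\theta_0\le-\frac14$, which contradicts (9) at $t=0$. The case $y_0<0$ is symmetric.

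Hence $y_0=0$, and (9) gives $|y_1-\sigma/2|\le\frac18$. But with $y_0=0$, both signs $\sigma$ lead to the same public state at time $1$, and so to the same $y_1$. This is impossible. ∎
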